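# An exact boundedness threshold for the log-sum Graphical Lasso. Application to reweighted block-coordinate descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for reweighted block-coordinate solvers of the non-convex Graphical Lasso assume that the objective is bounded from below and that the iterates are bounded. We determine when this holds for the log-sum penalty $\gamma\sum_{i,j}\log(|\Theta_{ij}|+\epsilon)$. For $n$ samples in dimension $d$, with $2\le n<d$, there is an almost sure threshold which does not depend on the true precision matrix:
$$\gamma^*=\frac{d-n}{(2n-1)(d-n)+n^2+2}.$$
The objective is bounded from below if and only if $\gamma\ge\gamma^*$, and coercive if and only if $\gamma>\gamma^*$. Earlier existence results located the transition between $1/d^2$ and $(d-n)/d$. Our proof uses graph rigidity, and allows different weights on and off the diagonal. Above the threshold, reweighted Gauss–Seidel iterations converge from every starting point. Below it, reweighting can diverge at the exact geometric rate $\gamma^*/\gamma$, while selecting a graph in which any prescribed $n-2$ variables are hubs.

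## 1 Introduction

This paper concerns the penalized likelihood problem
$$\min_{\Theta\in\mathbb S^d_{++}}\ \Psi(\Theta)=f(\Theta)+g(\Theta),\qquad f(\Theta)=-\log\det\Theta+\mathrm{Tr}(S\Theta),\tag{1.1}$$
where $S=\frac1nXX^\top$ is the empirical covariance of the $n$ columns of $X\in\mathbb R^{d\times n}$, and
$$g(\Theta)=\sum_{i}\phi_0(\Theta_{ii})+\sum_{i\ne j}\phi(|\Theta_{ij}|).$$
The main example is the log-sum penalty [5],
$$\phi_0(u)=\phi(u)=\gamma\log(u+\epsilon),\qquad\gamma,\epsilon>0.\tag{1.2}$$
When $S$ is invertible, $f$ is coercive, and so is $\Psi$. When $n<d$, the function $f$ decreases logarithmically along the kernel of $S$, while (1.2) increases logarithmically. We ask for which $\gamma$ the penalty prevails.

**Reweighted block-coordinate descent.** Problem (1.1) is usually solved by majorizing $g$ with a weighted $\ell_1$-norm. Building on [18], Lauga [15] proposed a block-coordinate framework that makes only a few inner iterations between reweightings, and applied it to Graphical ISTA, QUIC and Primal GLasso. His analysis assumes that $\Psi$ is bounded from below and that the iterates are bounded [15, Assumption 5]. He uses three penalties. For $n<d$, the $\ell_{0.5}$ penalty grows fast enough for this assumption to hold, while MCP is bounded and violates it. Only for the log-sum penalty does the answer depend on $\gamma$.

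**Existence of penalized estimators.** The best results we know of are due to Carter [6] and to Carter and Molinari [8]; see also [7]. Suppose that $\phi_0(u)\sim\gamma_0\log u$ and $\phi(u)\sim\gamma\log u$. In our normalization, a minimizer exists almost surely if $\gamma_0>(d-n)/d$ or if $\gamma_0+2\gamma>d-n$ [6, Corollary 2 and Proposition 8]. No minimizer exists if $d\gamma_0+d(d-1)\gamma<1$ [6, Proposition 9].

For (1.2), this leaves the range $1/d^2\le\gamma\le(d-n)/d$ undecided. With $d=75$ and $n=30$, the range is about $[0.00018,\,0.6]$, and we will find $\gamma^*=45/3557\approx0.0127$. The difficulty lies in the off-diagonal entries. Several eigenvalues may diverge together, possibly at different speeds, and their contributions to an entry may cancel.

**Graph rigidity.** For a fixed graph, existence of the unpenalized estimator is governed by the equilibrium stresses of rigidity theory [19, 12, 2]. Here all graphs compete, and we must compare the rank of a stress with its number of non-zero entries. We adapt three ideas from that field:

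- Connelly's lemma on conics at infinity [9];
- the flatness of contact loci, used by Gortler, Healy and Thurston [11] and developed in [10];
- the sparse universally rigid frameworks that Kelly and Micheletti [14] built in dimensions two and three from Grünbaum's polygons.

**Contributions.**

1. We find the exact almost sure region of weights $(\gamma_0,\gamma)$ on which $\Psi$ is bounded from below, and the one on which it is coercive (Theorem 1). We also give sharp worst-case thresholds (Proposition 6). In particular, the deterministic condition $2\gamma>d-n$ of [6, Proposition 6] can be replaced by $2\gamma>1$.
2. We show that the same threshold governs the algorithm. Reweighting has bounded iterates for every $\epsilon$ and every starting point if and only if $\gamma>\gamma^*$, and it then converges (Theorems 2 and 3).

**Organization of the paper.** Section 2 collects the tools from rigidity theory and non-smooth optimization. Section 3 establishes the threshold, and Section 4 draws the algorithmic consequences. Two computational proofs are placed in the appendix.

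**Notations.** We write $\mathbb S^d$ for the symmetric $d\times d$ matrices and $\mathbb S^d_{++}$ for the positive definite ones. Matrices carry the Frobenius product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The *corank* of a matrix is the dimension of its kernel. The rows of $X$ are $x_1,\dots,x_d\in\mathbb R^n$. A *graph* is a set $E$ of unordered pairs $ij$ of distinct elements of $\{1,\dots,d\}$, and the graph of a symmetric matrix is its off-diagonal support. We call $\Psi$ *coercive* if its sublevel sets are compact subsets of $\mathbb S^d_{++}$. Finally, $u_+=\max(u,0)$ and $\log_+u=\log\max(u,1)$.

## 2 Rigidity and optimization background

### 2.1 Stresses and completions

Let $\mathcal L_E$ be the space of symmetric matrices whose graph is contained in $E$. It has dimension $d+|E|$, and $\pi_E$ denotes the orthogonal projection of $\mathbb S^d$ onto it.

**Definition 1. Stresses and completions.** The *stresses* of $X$ on $E$ are the elements of
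$$\mathcal T_E(X)=\{K\in\mathcal L_E:\ KX=0\},$$
and $r(E)$ is their largest rank. A *completion* of $S$ on $E$ is a matrix $\Sigma\succeq0$ with $\pi_E\Sigma=\pi_ES$, and $\delta(E)$ is the smallest corank of a completion. For $V\subseteq\{1,\dots,d\}$, we write $\nu(V)$ for the corank of the submatrix $S_{V,V}$.

We will use the identity
$$\langle A,\pi_E(XH^\top+HX^\top)\rangle=2\langle AX,H\rangle\qquad(A\in\mathcal L_E,\ H\in\mathbb R^{d\times n}).\tag{2.1}$$

**Definition 2. Generic data.** The matrix $X$ is *generic* if its entries are algebraically independent over $\mathbb Q$. It is in *general position* if any $n$ of its rows are linearly independent.

Generic matrices are in general position. A random matrix with a density is almost surely generic. This covers samples from any non-degenerate Gaussian distribution.

**Lemma 1. Stresses near a generic point.** *Let $X$ be generic. For $Y$ in a neighborhood of $X$, the space $\mathcal T_E(Y)$ has a basis $K_1(Y),\dots,K_q(Y)$ depending smoothly on $Y$, and all its elements have rank at most $r(E)$.*

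*Proof.* The space $\mathcal T_E(Y)$ is the kernel of a matrix whose entries are polynomials in $Y$ over $\mathbb Q$. A minor of this matrix that vanishes at $X$ vanishes identically, so its rank is constant near $X$. Cramer's rule then gives a basis $K_a(Y)$ of rational functions over $\mathbb Q$, defined near $X$.

The minors of order $r(E)+1$ of $\sum_ac_aK_a(Y)$ are polynomials in $c$. Their coefficients are rational functions of $Y$ over $\mathbb Q$ which vanish at $X$, hence identically. ∎

The next lemma is due to Connelly. We recall its short proof.

**Lemma 2. No conic at infinity [9].** *Consider a graph on a non-empty vertex set with minimum degree at least $D$, and generic points $p_i\in\mathbb R^D$. The matrices $(p_i-p_j)(p_i-p_j)^\top$, where $ij$ runs over the edges, span $\mathbb S^D$.*

*Proof.* By genericity, it suffices to find one configuration with this property. We use induction on $D$, the case $D=0$ being trivial. Put one vertex $v$ at $(0,\dots,0,1)$, and place the others generically in the hyperplane $\{y_D=0\}$.

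Let $q$ be a quadratic form vanishing on all edge vectors. Deleting $v$ leaves minimum degree at least $D-1$, so $q$ vanishes on the hyperplane by induction. Thus $q(y)=y_D\,l(y)$ with $l$ linear. The edge vectors at $v$ span $\mathbb R^D$ and have a non-zero last coordinate, so $l=0$. ∎

### 2.2 Subgradients and the Kurdyka–Łojasiewicz property

For the penalty (1.2), define the weights $\Lambda(\Theta)_{ij}=\gamma/(|\Theta_{ij}|+\epsilon)$. The function $u\mapsto\gamma\log(|u|+\epsilon)-\gamma|u|/\epsilon$ is $C^1$. Hence the limiting subdifferential at $\Theta\succ0$ is
$$\partial\Psi(\Theta)=\big\{S-\Theta^{-1}+\Lambda(\Theta)\circ Z:\ Z\in\mathbb S^d,\ Z_{ij}\in\partial|\cdot|(\Theta_{ij})\big\},\tag{2.2}$$
where $\circ$ is the entrywise product. This set-valued map has a closed graph over $\mathbb S^d_{++}$. A point $\Theta$ is *critical* if $0\in\partial\Psi(\Theta)$.

The function $\Psi$ is definable in the o-minimal structure $\mathbb R_{\exp}$, so it has the Kurdyka–Łojasiewicz (KŁ) property [3]. We use its uniform version [4, Lemma 6]. Suppose that $\Psi$ equals a constant $\Psi_\infty$ on a compact set $\Omega\subset\mathbb S^d_{++}$. Then there are $\alpha>0$ and a concave function $\varphi:[0,\alpha)\to[0,\infty)$, which is $C^1$ with $\varphi'>0$ on $(0,\alpha)$, such that
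$$\varphi'(\Psi(\Theta)-\Psi_\infty)\,\mathrm{dist}(0,\partial\Psi(\Theta))\ge1\tag{2.3}$$
whenever $\mathrm{dist}(\Theta,\Omega)<\alpha$ and $0<\Psi(\Theta)-\Psi_\infty<\alpha$.

## 3 The boundedness threshold for logarithmic penalties

### 3.1 Assumptions

**Assumption 1.** The functions $\phi_0,\phi:[0,\infty)\to\mathbb R$ are continuous. There are $\gamma_0,\gamma\ge0$ such that $\phi_0-\gamma_0\log_+$ and $\phi-\gamma\log_+$ are bounded.

The penalty (1.2) has $\gamma_0=\gamma$. An unpenalized diagonal has $\gamma_0=0$, and MCP has $\gamma_0=\gamma=0$.

**Assumption 2.** We have $2\le n<d$, and $X$ is generic.

Throughout, we set
$$e=(n-1)(d-n)+\binom n2+1=(n-1)d-\binom n2+1.\tag{3.1}$$

### 3.2 Threshold analysis

We first reduce coercivity to a bound on the coranks of completions. We then prove that bound for generic data, and construct a direction that attains it.

**Reduction to matrix completion.** To handle eigenvalues that diverge at different speeds, we compare, at every level $s$, the number of eigenvalues above $s$ with the number of entries above $s$.

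**Proposition 1. Coercivity from completions.** *Let $S\succeq0$ be arbitrary, and let Assumption 1 hold. Suppose that $a,b\ge0$ satisfy $a\,\nu(V)\le|V|$ and $b\,\delta(E)\le|E|$ for all $V$ and $E$. Set $\tau=\gamma_0a+2\gamma b$. Then $\Psi$ is bounded from below if $\tau\ge1$, and coercive if $\tau>1$.*

*Proof.* For each $E$, fix a completion $\Sigma_E$ of corank $\delta(E)$. For each $V$, let $\Sigma^V$ be obtained from $S$ by adding $1$ to the diagonal entries outside $V$. Its kernel consists of the vectors of $\ker S$ supported in $V$, so its corank is $\nu(V)$. The constants below depend only on this finite family of matrices and on the penalties.

Let $\Theta\succ0$ have eigenvalues $\theta_1,\dots,\theta_d$, and put $T=1+\mathrm{Tr}(S\Theta)\ge1$. For $s\ge T$, define
$$V_s=\{i:\Theta_{ii}>s\},\qquad E_s=\{ij:|\Theta_{ij}|>s\}.$$
Let $\Sigma$ be either $\Sigma^{V_s}$ or $\Sigma_{E_s}$. In both cases, $\Sigma-S$ vanishes at every position where $|\Theta_{ij}|>s$. Therefore
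$$\langle\Sigma,\Theta\rangle\le T+s\sum_{i,j}|\Sigma_{ij}-S_{ij}|.$$
For a unit vector $v$ in the range of $\Sigma$, we have $\Sigma\succeq c\,vv^\top$, where $c$ is the smallest positive eigenvalue of $\Sigma$. Hence $v^\top\Theta v\le Cs$ for a constant $C>0$.

By the Courant–Fischer theorem, the number $N(s)$ of eigenvalues of $\Theta$ larger than $Cs$ is at most the corank of $\Sigma$. Using both choices of $\Sigma$, we get
$$\tau N(s)\le\gamma_0a\,\nu(V_s)+2\gamma b\,\delta(E_s)\le\gamma_0|V_s|+2\gamma|E_s|.$$
Set $L_+=\sum_k\log_+(\theta_k/(CT))$ and $L_-=\sum_k\log_+(CT/\theta_k)$. Integrating against $ds/s$ over $[T,\infty)\subseteq[1,\infty)$ gives
$$\tau L_+\le\gamma_0\sum_i\log_+\Theta_{ii}+\gamma\sum_{i\ne j}\log_+|\Theta_{ij}|\le g(\Theta)+C'.$$
Since $\log\det\Theta=d\log(CT)+L_+-L_-$, we conclude that
$$\Psi(\Theta)\ge(\tau-1)L_++L_-+\big(T-d\log(CT)\big)-1-C'.$$
The right-hand side is bounded from below if $\tau\ge1$. If $\tau>1$, an upper bound on $\Psi$ bounds $T$, $L_+$ and $L_-$. This confines the eigenvalues to a compact subset of $(0,\infty)$, and coercivity follows from the continuity of $\Psi$. ∎

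**Completions of generic data.** In the next three propositions, Assumption 2 holds and $E$ is any graph. We fix a stress $K\in\mathcal T_E(X)$ of maximal rank $r=r(E)$, and let $\Pi$ be the orthogonal projector onto $\ker K$. Note that $\Pi X=X$ and $r\le d-n$. The first proposition is an infinitesimal form of the contact locus argument of [11].

**Proposition 2. Derivatives of a stress.** *For every $H\in\mathbb R^{d\times n}$, the equation $AX=KH$ has a solution $A\in\mathcal L_E$. Every such solution satisfies $\Pi A\Pi=0$.*

*Proof.* Write $K=\sum_ac_aK_a(X)$ in the basis of Lemma 1. For $u\in\mathbb R^q$ and small $t$, set
$$K(t)=\sum_a(c_a+tu_a)K_a(X-tH).$$
Differentiating $K(t)(X-tH)=0$ gives $K'(0)X=KH$. As $u$ varies, $K'(0)$ runs through a coset of $\mathcal T_E(X)$, hence through all the solutions $A$.

Now write $K(t)=K+tA+O(t^2)$ in blocks along $\mathrm{range}\,K\oplus\ker K$. The first diagonal block is invertible of size $r$, and $K(t)$ has rank at most $r$ by Lemma 1. The Schur complement of that block therefore vanishes. It equals $t\,\Pi A\Pi+O(t^2)$, so $\Pi A\Pi=0$. ∎

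**Proposition 3. Corank bound.** *We have $\delta(E)\le r(E)$.*

The case $r(E)=0$ is Uhler's sufficient condition for existence of the maximum likelihood estimator [19, 12].

*Proof.* Consider the map $Y\mapsto\pi_E(YY^\top)$ from $\{Y\in\mathbb R^{d\times n}:\Pi Y=Y\}$ to the linear space $\mathcal M=\pi_E(\Pi\,\mathbb S^d\,\Pi)$. We claim that its differential at $X$ is onto.

Let $A\in\mathcal M$ be orthogonal to the image of the differential. By (2.1), $\Pi AX=0$, so $AX=KH$ for some $H$. Proposition 2 gives $\Pi A\Pi=0$. Thus $A$ is orthogonal to $\mathcal M$, and $A=0$.

The image of the map therefore contains a neighborhood of $\pi_E(XX^\top)$ in $\mathcal M$. For small $\alpha>0$, we can find $Y=\Pi Y$ with $\pi_E(YY^\top)=\pi_E(XX^\top-\alpha\Pi)$. Then $\frac1n(YY^\top+\alpha\Pi)$ is a completion of $S$. Its range is $\ker K$, so its corank is $r$. ∎

**Proposition 4. Edge count.** *If $r(E)\ge1$, then*
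$$|E|\ge(n-1)\,r(E)+\binom n2+\dim\mathcal T_E(X).$$

*Proof.* Write $X=[w,X']$, where $w$ is the first column. Its entries are non-zero. Let $p_i\in\mathbb R^{n-1}$ be the $i$-th row of $X'$ divided by $w_i$. These points are generic.

The space $\mathcal A=\{A\in\mathcal L_E:Aw=0\}$ has dimension $|E|$, because the off-diagonal entries are free and determine the diagonal. Define $\Phi:\mathcal A\to\mathbb S^{n-1}$ by
$$\Phi(A)=X'^\top AX'=-\sum_{ij\in E}A_{ij}w_iw_j\,(p_i-p_j)(p_i-p_j)^\top.$$
The second equality holds because the matrix $(A_{ij}w_iw_j)$ has zero row sums.

A non-zero row of $K$ is a linear dependency among the $x_j$, so it has at least $n+1$ non-zero entries. The non-zero rows of $K$ thus index a subgraph of $E$ with minimum degree at least $n$. By Lemma 2, $\Phi$ is onto, and
$$\dim\ker\Phi=|E|-\binom n2.$$

Next consider the map $A\mapsto AX'$ on $\ker\Phi$. Its kernel is $\mathcal T_E(X)$. For any $H'\in\mathbb R^{d\times(n-1)}$, Proposition 2 with $H=[0,H']$ gives $A\in\mathcal A$ with $AX'=KH'$. This $A$ lies in $\ker\Phi$, since $X'^\top K=0$. The image of the map therefore contains all the matrices $KH'$, which form a space of dimension $(n-1)r$. The rank–nullity theorem finishes the proof. ∎

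**The extremal directions.** A *wheel* with hub set $U$, where $|U|=n-2$, is a graph made of a cycle through the other $d-n+2$ vertices and of all the pairs that meet $U$. Its number of edges is
$$(n-1)(d-n+2)+\binom{n-2}2=e.$$
For $n=3$ and $n=4$, these are the graphs used in [14].

**Proposition 5. Wheel stresses.** *Let Assumption 2 hold, and let $U$ be any set of $n-2$ vertices. There is a matrix $K\succeq0$ of rank $d-n$, with $KX=0$ and positive diagonal, whose graph $E$ is a wheel with hub set $U$. Moreover, $\mathcal T_E(X)=\mathbb RK$.*

*Proof.* Complete $(x_u)_{u\in U}$ to a basis of $\mathbb R^n$ with two vectors $y_1,y_2$. By general position, the remaining rows are pairwise independent modulo the span of the $x_u$. For a suitable choice of $y_1,y_2$, we can therefore write
$$x_i=\sum_{u\in U}b_{iu}x_u+a_i(y_1+s_iy_2)\qquad(i\notin U),$$
with $a_i\ne0$ and distinct numbers $s_i$. Label these vertices $1,\dots,m$, where $m=d-n+2\ge3$, so that $s_1<\dots<s_m$.

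For $z\in\mathbb R^d$, set $\zeta_i=(z_i-\sum_ub_{iu}z_u)/a_i$. Define $K\in\mathbb S^d$ by
$$z^\top Kz=\sum_{i=1}^{m-1}\frac{(\zeta_{i+1}-\zeta_i)^2}{s_{i+1}-s_i}-\frac{(\zeta_m-\zeta_1)^2}{s_m-s_1}.$$
By the Cauchy–Schwarz inequality, this form is non-negative, and it vanishes exactly when $\zeta_i$ is an affine function of $s_i$. The map $z\mapsto\zeta$ is onto $\mathbb R^m$, so $K$ has rank $m-2=d-n$. If $z=Xc$, then $\zeta_i=y_1^\top c+s_i\,y_2^\top c$ is affine in $s_i$. Hence $KX=0$.

The graph $E$ of $K$ is contained in the wheel with cycle $1,2,\dots,m$, so $|E|\le e$. Proposition 4 gives $|E|\ge e-1+\dim\mathcal T_E(X)$. Thus $E$ is the whole wheel and $\dim\mathcal T_E(X)=1$. Finally, $K\succeq0$ has no zero row, so its diagonal is positive. ∎

Together, these propositions determine the threshold.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

1. *$\Psi$ is bounded from below if and only if $\gamma_0d+2\gamma e\ge d-n$.*
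2. *$\Psi$ is coercive if and only if $\gamma_0d+2\gamma e>d-n$. In that case it has a minimizer.*

*For the log-sum penalty (1.2) and any $\epsilon>0$, these conditions read $\gamma\ge\gamma^*$ and $\gamma>\gamma^*$, where*
$$\gamma^*=\frac{d-n}{d+2e}=\frac{d-n}{(2n-1)(d-n)+n^2+2}.$$

*Proof.* General position gives
$$\nu(V)=(|V|-n)_+\le\frac{d-n}{d}\,|V|.$$
If $r(E)\ge1$, then Proposition 4, the inequality $r(E)\le d-n$ and Proposition 3 give in turn
$$|E|\ge(n-1)\,r(E)+\binom n2+1\ge\frac{e}{d-n}\,r(E)\ge\frac e{d-n}\,\delta(E).$$
If $r(E)=0$, then $\delta(E)=0$ by Proposition 3. So Proposition 1 applies with $a=d/(d-n)$ and $b=e/(d-n)$, and both conditions are sufficient.

Conversely, let $K\succeq0$ satisfy $SK=0$. Suppose that it has $v$ non-zero diagonal entries and graph $E$. As $t\to\infty$,
$$\Psi(\mathrm{Id}+tK)=\big(\gamma_0v+2\gamma|E|-\mathrm{rank}\,K\big)\log t+O(1).\tag{3.2}$$
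For a wheel stress, the coefficient is $\gamma_0d+2\gamma e-(d-n)$. If it is negative, $\Psi$ is unbounded from below. If it is zero, $\Psi$ has an unbounded sublevel set. ∎

**Remark 1.** Suppose that $n+1$ samples with a joint density are centered by their empirical mean. Their covariance has the form $\frac1nXX^\top$ for some $X\in\mathbb R^{d\times n}$ with a density, so Theorem 1 applies. Standardizing the variables has no effect either. Indeed, for a positive diagonal matrix $D$, the objective built on $DSD$ differs from $\Theta\mapsto\Psi(D\Theta D)$ by a bounded function.

**Remark 2.** With an unpenalized diagonal, the threshold is $\gamma=(d-n)/(2e)$. It is smaller than $1/(2n-2)$, and tends to this value as $d\to\infty$. A weight $\gamma\ge1/(2n-2)$ therefore suffices in every dimension.

### 3.3 Thresholds for non-generic data

Proposition 1 also yields worst-case thresholds. They show that genericity cannot be weakened to general position in Theorem 1: for $d\gg n\gg1$, the threshold can then be almost twice as large.

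**Proposition 6. Worst-case thresholds.** *Let Assumption 1 hold with $\gamma_0=0$, and let $1\le n<d$.*

1. *If $S$ has a positive diagonal and $\gamma>1/2$, then $\Psi$ is coercive. For some such $S$ of rank $n$, $\Psi$ is unbounded from below whenever $\gamma<1/2$.*
2. *If $X$ is in general position and $\gamma>(d-n)/(nd)$, then $\Psi$ is coercive. If $n\ge2$ and $nd$ is even, then for some such $X$, $\Psi$ is unbounded from below whenever $\gamma<(d-n)/(nd)$.*

*Proof.* 1. Set to zero the entries of $S$ between different connected components of $E$. This gives a completion whose rank is at least the number of components, which is at least $d-|E|$. So Proposition 1 applies with $a=0$ and $b=1$. For sharpness, take $x_1=x_2$, and use (3.2) with $K=zz^\top$ and $z=(1,-1,0,\dots,0)^\top$.

2. Delete vertices of degree less than $n$ one at a time, until none is left, and let $V$ be the remaining vertex set. Then $|E|\ge n|V|/2$. We start from $S_{V,V}$, whose corank is $(|V|-n)_+$, and restore the deleted vertices in reverse order without increasing the corank.

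Let $\Sigma$ be the completion obtained on the current vertex set $V'$. Let $v$ be the next vertex and $N$ its set of neighbors in $V'$. Since $|N|<n$, the restriction of $S$ to $N\cup\{v\}$ is positive definite. Replace $\Sigma$ by $(1-\alpha)S_{V',V'}+\alpha\Sigma$, which does not increase the corank. For small $\alpha>0$, we then have $\Sigma_{N,N}\succ0$ and $S_{vv}>S_{v,N}(\Sigma_{N,N})^{-1}S_{N,v}$. Let $c$ be the vector $(\Sigma_{N,N})^{-1}S_{N,v}$, extended by zeros. The matrix
$$\begin{pmatrix}\Sigma&\Sigma c\\c^\top\Sigma&S_{vv}\end{pmatrix}$$
is a completion on $V'\cup\{v\}$ with the same corank as $\Sigma$. It follows that
$$\delta(E)\le(|V|-n)_+\le\frac{2(d-n)}{nd}\,|E|,$$
and Proposition 1 applies.

For sharpness we use orthogonal representations, as in [1]. There is an $n$-connected graph on $d$ vertices with $nd/2$ edges [13]. By the Lovász–Saks–Schrijver theorem [16], the vertices of an $n$-connected graph can be assigned vectors in $\mathbb R^{d-n}$ so that any $d-n$ of them are independent and non-adjacent vertices receive orthogonal vectors.

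Let $K$ be their Gram matrix, and let the columns of $X$ be a basis of $\ker K$. A non-zero vector of $\ker K$ has at least $d-n+1$ non-zero entries, so $X$ is in general position. Formula (3.2) gives the claim. ∎

## 4 Application: reweighted block-coordinate descent

From now on the penalty is (1.2), and Assumption 2 holds. By Theorem 1, when $\gamma>\gamma^*$, any algorithm that does not increase $\Psi$ keeps its iterates in a compact subset of $\mathbb S^d_{++}$. When $\gamma<\gamma^*$, the first half of [15, Assumption 5] fails. We now show that its second half, the boundedness of the iterates, fails as well.

### 4.1 Convergence and divergence

We work with the Gauss–Seidel scheme [15, Algorithm 3]. At iteration $k$, it uses the convex majorant
$$\Psi_k(\Theta)=f(\Theta)+g(\Theta^k)+\sum_{i,j}\Lambda(\Theta^k)_{ij}\big(|\Theta_{ij}|-|\Theta^k_{ij}|\big),$$
which satisfies $\Psi_k\ge\Psi$ and $\Psi_k(\Theta^k)=\Psi(\Theta^k)$.

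> **Algorithm 1 (reweighted Gauss–Seidel).** Fix $\Theta^0\succ0$ and an integer $\bar I\ge1$. For $k=0,1,\dots$:
>
> 1. Choose $I_k\le\bar I$ symmetric sets of entries $J_0^k,\dots,J^k_{I_k-1}$ that cover the matrix. Set $\tilde\Theta^k_0=\Theta^k$.
> 2. For $\ell=0,\dots,I_k-1$, let $\tilde\Theta^k_{\ell+1}$ minimize $\Psi_k$ over the positive definite matrices that agree with $\tilde\Theta^k_\ell$ outside $J^k_\ell$.
> 3. Set $\Theta^{k+1}=\tilde\Theta^k_{I_k}$.

Each step is well defined, because $\Psi_k$ is strictly convex and coercive. Blocks made of one row and column give reweighted Primal GLasso [17]. The choice $I_k=1$ gives *full reweighting*, which solves one weighted Graphical Lasso per iteration.

The next proposition is a local version of the two estimates used in [15]. Set $D_k=\sum_\ell\|\tilde\Theta^k_{\ell+1}-\tilde\Theta^k_\ell\|$.

**Proposition 7. Sufficient decrease and subgradient bound.** *For every compact set $\mathcal C\subset\mathbb S^d_{++}$, there are $\eta,\kappa>0$ such that, whenever $\Theta^k\in\mathcal C$,*
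$$\Psi(\Theta^{k+1})+\eta D_k^2\le\Psi(\Theta^k),\qquad\mathrm{dist}(0,\partial\Psi(\Theta^{k+1}))\le\kappa D_k.$$

*Proof.* On $\mathcal C$, the weights are at least some $\underline\lambda>0$. The inner iterations do not increase $\Psi_k$. They therefore stay in a compact convex set of the form $\{\Theta\succ0:-\log\det\Theta+\underline\lambda\,\mathrm{Tr}\,\Theta\le C\}$, which does not depend on $k$. On this set, $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz, for some $\mu,L>0$.

Each inner minimization lowers $\Psi_k$ by at least $\frac\mu2\|\tilde\Theta^k_{\ell+1}-\tilde\Theta^k_\ell\|^2$. Summing over $\ell$ gives the first inequality with $\eta=\mu/(2\bar I)$.

Let $\ell$ be the last inner iteration that updates the entry $(i,j)$. Its optimality condition provides $Z_{ij}=Z_{ji}\in\partial|\cdot|(\Theta^{k+1}_{ij})$ with
$$\nabla f(\tilde\Theta^k_{\ell+1})_{ij}+\Lambda(\Theta^k)_{ij}Z_{ij}=0.$$
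By (2.2), the matrix $\nabla f(\Theta^{k+1})+\Lambda(\Theta^{k+1})\circ Z$ belongs to $\partial\Psi(\Theta^{k+1})$. Since the weights are $\gamma/\epsilon^2$-Lipschitz, each of its entries has absolute value at most $(L+\gamma/\epsilon^2)D_k$. ∎

**Theorem 2.** *The following hold for Algorithm 1, whatever the choice of blocks.*

1. *If $\gamma>\gamma^*$, then for every $\Theta^0$ the sequence $(\Theta^k)$ has finite length and converges to a critical point of $\Psi$.*
2. *If $\gamma<\gamma^*$, then $\|\Theta^k\|\to\infty$ for all $\Theta^0$ in a non-empty open set.*
3. *There is $\gamma_1=\gamma_1(S,\epsilon)>0$ such that, for $\gamma<\gamma_1$, the function $\Psi$ has no critical point and $\|\Theta^k\|\to\infty$ for every $\Theta^0$.*

*Proof.* 1. Given Theorem 1 and Proposition 7, this is the usual KŁ argument [4]. It is written out in Appendix A.1.

2. Suppose that $(\Theta^k)$ has a bounded subsequence. As $\Psi(\Theta^k)\le\Psi(\Theta^0)$, the determinants are bounded away from zero. So a subsequence $\Theta^{k_q}$ converges to some $\bar\Theta\succ0$, and $\Psi(\Theta^k)$ decreases to $\Psi(\bar\Theta)$. Proposition 7 gives $D_{k_q}\to0$. Then $\Theta^{k_q+1}\to\bar\Theta$, and the subgradient bound shows that $\bar\Theta$ is critical. Hence $\|\Theta^k\|\to\infty$ as soon as $\Psi(\Theta^0)$ is smaller than every critical value.

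Since $\inf\Psi=-\infty$, it remains to show that there are finitely many critical values. Fix a pattern of signs in $\{-,0,+\}$. The positive definite matrices with this pattern form an open subset of a coordinate subspace. The restriction of $\Psi$ to this subset is smooth, and its gradient vanishes at the critical points of $\Psi$ that it contains. By (2.2), these points form a semi-algebraic set, hence a finite union of connected smooth manifolds. The function $\Psi$ is constant on each of them.

3. By the first paragraph of part 2, it suffices to exclude critical points. Suppose that $\Theta_q$ is critical for a weight $\gamma^{(q)}$, with $\gamma^{(q)}\to0$. By (2.2),
$$\Theta_q^{-1}=S+W_q,\qquad|(W_q)_{ij}|\le\frac{\gamma^{(q)}}{|(\Theta_q)_{ij}|+\epsilon}.$$
Thus $\Theta_q^{-1}$ tends to the singular matrix $S$, and the largest eigenvalue $t_q$ of $\Theta_q$ tends to infinity. Along a subsequence, $\Theta_q/t_q$ converges to some $K\succeq0$ with $\mathrm{Tr}\,K\ge1$. Moreover, $SK=\lim\Theta_q^{-1}\Theta_q/t_q=0$. Since $t_q\Theta_q^{-1}\succeq\mathrm{Id}$,
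$$1\le t_q\langle\Theta_q^{-1},K\rangle=t_q\langle W_q,K\rangle\le\gamma^{(q)}\sum_{K_{ij}\ne0}\frac{t_q|K_{ij}|}{|(\Theta_q)_{ij}|+\epsilon}.$$
Each term of the last sum tends to $1$. The right-hand side therefore tends to $0$, a contradiction. ∎

### 4.2 Rate of divergence

For full reweighting, the divergence along a wheel can be described exactly. This also settles the behavior at $\gamma=\gamma^*$ when $\epsilon$ is large.

**Theorem 3.** *Let $K$ be a wheel stress from Proposition 5. Suppose either that $\gamma<\gamma^*$, or that $\gamma=\gamma^*$ and $\epsilon$ is large enough in terms of $X$ and $K$. For every $R>0$, the following holds for all large enough $t$. If full reweighting starts from $\Theta^0=tK+B\succ0$ with $\|B\|\le R$, then every $\Theta^k$ with $k\ge1$ has the same graph as $K$. Moreover:*

1. *if $\gamma<\gamma^*$, then $\Theta^k=c\,(\gamma^*/\gamma)^kK+O(1)$ for some $c>0$;*
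2. *if $\gamma=\gamma^*$, then $\|\Theta^k\|/k$ stays between two positive constants.*

The proof is given in Appendix A.2. The hub set of $K$ is arbitrary, so the selected graph may be unrelated to the true precision matrix. In particular, a support that has stopped changing does not indicate convergence.

## 5 Conclusion

For almost every sample with $2\le n<d$, the boundedness assumption of [15] holds for full reweighting, for all $\epsilon$ and all starting points, exactly when $\gamma>\gamma^*$. The number $\gamma^*$ is the largest ratio between the rank of a stress and its number of non-zero entries, and wheels attain it. The same argument gives the almost sure boundedness region for every pair of diagonal and off-diagonal logarithmic weights.

Three questions are left open. We have not decided whether the infimum is attained at $\gamma=\gamma^*$. For $\gamma_1\le\gamma<\gamma^*$, our results do not exclude that some starting points lead to a local minimizer. Finally, for weights that vary from entry to entry, wheels need not be extremal, and we do not know the threshold.

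## A Additional proofs

### A.1 Proof of Theorem 2, part 1

By Theorem 1, the iterates lie in a compact sublevel set. Proposition 7 thus holds with fixed $\eta$ and $\kappa$, and $\Psi(\Theta^k)$ decreases to a finite limit $\Psi_\infty$. If this limit is reached, then $D_k=0$ from that point on.

Otherwise, apply (2.3) to the set $\Omega$ of cluster points. For large $k$, it gives $\varphi'(\Psi(\Theta^k)-\Psi_\infty)\,\kappa D_{k-1}\ge1$. Put $\varphi_k=\varphi(\Psi(\Theta^k)-\Psi_\infty)$. Concavity and sufficient decrease yield
$$D_k^2\le\frac\kappa\eta D_{k-1}(\varphi_k-\varphi_{k+1}),\qquad\text{hence}\qquad2D_k\le D_{k-1}+\frac\kappa\eta(\varphi_k-\varphi_{k+1}).$$
Summing over $k$ shows that $\sum_kD_k<\infty$.

In both cases the sequence has finite length, since $\|\Theta^{k+1}-\Theta^k\|\le D_k$. Its limit is critical by the subgradient bound. ∎

### A.2 Proof of Theorem 3

Let $E$ be the graph of $K$, and let $F=\{(i,j):K_{ij}\ne0\}$, so that $|F|=d+2e$. Let $Q$ be the orthogonal projector onto $\mathrm{range}\,K=\ker S$. Set
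$$\rho=\frac{\gamma^*}\gamma=\frac{d-n}{\gamma|F|},\qquad\beta=\frac1{|F|}\sum_{(i,j)\in F}\frac1{|K_{ij}|}.$$

**Lemma 3. Error bound.** *There is a constant $C$ such that $\|W\|\le C\|\pi_EW\|$ for all $W\in\mathbb S^d$ with $S+W\succeq0$.*

*Proof.* The space
$$\mathcal V=\{W\in\mathbb S^d:QWQ=0\}=\{XH^\top+HX^\top:H\in\mathbb R^{d\times n}\}$$
has dimension $dn-\binom n2$. By (2.1), $\pi_E\mathcal V$ is the orthogonal complement of $\mathcal T_E(X)=\mathbb RK$ in $\mathcal L_E$. Its dimension is $d+e-1$, which equals $dn-\binom n2$ by (3.1). So $\pi_E$ is injective on $\mathcal V$, and the linear map $W\mapsto(\pi_EW,QWQ)$ is injective on $\mathbb S^d$.

It remains to bound $QWQ$. If $S+W\succeq0$, then $QWQ\succeq0$, and $\langle K,QWQ\rangle=\langle K,\pi_EW\rangle$. Since $K$ is positive definite on the range of $Q$, this bounds $\|QWQ\|$ by a multiple of $\|\pi_EW\|$. ∎

**Lemma 4. One reweighting step.** *There is a constant $C_1$, depending only on $X$, $K$ and $\gamma$, with the following property. For all $R,\epsilon>0$, there is $\bar t$ such that, if $t\ge\bar t$ and $\|B\|\le R$, one step of full reweighting maps $tK+B$ to a matrix $\Theta^+=t^+K+B^+$ with graph $E$, where*
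$$\|B^+\|\le C_1,\qquad|t^+-\rho(t+\beta\epsilon)|\le C_1(1+R).$$

*Proof.* The constants in $O(\cdot)$ depend only on $X$, $K$ and $\gamma$. The value $\bar t$ may also depend on $R$ and $\epsilon$, and is enlarged as needed.

Let $\lambda_{ij}=\Lambda(tK+B)_{ij}$. Outside $F$, we have $\lambda_{ij}\ge\gamma/(R+\epsilon)$. On $F$, for $t\ge\bar t$,
$$\lambda_{ij}|K_{ij}|=\frac\gamma{t+h_{ij}},\qquad h_{ij}=\frac{\epsilon+\mathrm{sign}(K_{ij})B_{ij}}{|K_{ij}|},\qquad|h_{ij}|\le\frac t2.$$

Let $\Theta^+$ minimize $f(\Theta)+\sum_{i,j}\lambda_{ij}|\Theta_{ij}|$ over $\mathcal L_E\cap\mathbb S^d_{++}$, and put $W=(\Theta^+)^{-1}-S$. The optimality condition is
$$W_{ij}\in\lambda_{ij}\,\partial|\cdot|(\Theta^+_{ij})\qquad\text{for }(i,j)\in F.$$
Hence $\pi_EW=O(1/t)$, and $W=O(1/t)$ by Lemma 3. For $t\ge\bar t$, we then have $|W_{ij}|\le\lambda_{ij}$ outside $F$. So $\Theta^+$ is also the minimizer over $\mathbb S^d_{++}$, that is, the next iterate.

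Since
$$d=\langle S+W,\Theta^+\rangle\ge\sum_{(i,j)\in F}\lambda_{ij}|\Theta^+_{ij}|,$$
we have $\Theta^+=O(t)$. It follows that $S\Theta^+=\mathrm{Id}-W\Theta^+=O(1)$. The kernel of $A\mapsto SA$ on $\mathcal L_E$ is $\mathbb RK$. Therefore $\Theta^+=t^+K+B^+$, with $B^+\in\mathcal L_E$ and $B^+=O(1)$.

To identify $t^+$, we use $QS=0$ and $KQ=K$:
$$d-n=\mathrm{Tr}\big(Q(S+W)\Theta^+\big)=t^+\langle W,K\rangle+O(1/t).\tag{A.1}$$
The number $\langle W,K\rangle=\langle(\Theta^+)^{-1},K\rangle$ is positive and $O(1/t)$. So $t^+$ is at least a positive multiple of $t$. For $t\ge\bar t$, the matrix $\Theta^+$ thus has the same signs as $K$, and in particular the same graph. The optimality condition now gives
$$\langle W,K\rangle=\sum_{(i,j)\in F}\frac\gamma{t+h_{ij}}=\frac{\gamma|F|}{\tilde t},$$
where $\tilde t$ is the harmonic mean of the numbers $t+h_{ij}$. By (A.1), $t^+=\rho\tilde t+O(1)$.

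Let $\bar h$ be the arithmetic mean of the $h_{ij}$. As $t\to\infty$, we have $\tilde t-t-\bar h\to0$ uniformly in $\|B\|\le R$. Since $|\bar h-\beta\epsilon|\le\beta R$, the lemma follows. ∎

*Proof of Theorem 3.* We may assume that $R\ge C_1$. As long as Lemma 4 applies, the iterates have the form $\Theta^k=t_kK+B_k$, with $t_0=t$. For $k\ge1$, they have graph $E$ and satisfy $\|B_k\|\le C_1$.

1. Here $\rho>1$. While $t_k\ge\bar t$, we have $|t_{k+1}-\rho t_k|\le C_2$, where $C_2=\rho\beta\epsilon+C_1(1+R)$. Take $t>\max\{\bar t,\,C_2/(\rho-1)\}$. Then $(t_k)$ is increasing, and the lemma applies at every step.

The increments of $t_k/\rho^k$ are bounded in absolute value by $C_2\rho^{-k-1}$. This sequence therefore has a limit $c$, and
$$|t_k-c\rho^k|\le\frac{C_2}{\rho-1}.$$
Taking $k=0$ shows that $c>0$.

2. Here $\rho=1$. Since $C_1$ does not depend on $\epsilon$, we can require $\beta\epsilon\ge1+C_1(1+C_1)$. The first step gives $t_1\ge t-C_1(1+R)$. For large $t$, Lemma 4 then applies inductively with $C_1$ in place of $R$. It gives $1\le t_{k+1}-t_k\le2\beta\epsilon$ for all $k\ge1$. ∎
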